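\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\un{\mathbf{1}}
\def\ex{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\var{\mathbb{V}}
\def\cov{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Long memory, unit roots and the aggregation of monotone nonlinear AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the average of a large population of stationary, integrable units $x_{i,t}=f_i(x_{i,t-1})+\epsilon_t+\eta_{i,t}$. The maps $f_i$ are heterogeneous, nondecreasing and 1-Lipschitz, with no prescribed form, and the shocks are i.i.d.\ with finite variance. The limit aggregate always satisfies an exact nonlinear autoregression whose innovation is the common shock. If the idiosyncratic shock has an exponential moment, $n$ lags approximate this autoregression with mean absolute error $O(n^{-1/2}\log n)$, uniformly over all populations. For Gaussian common shocks this rate is optimal up to the logarithm. If the shocks have four moments and the common shock has finite Fisher information, the series of state-dependent autoregressive coefficients converges almost surely, and three properties are equivalent: its sum is almost surely one, the aggregate has long memory, and the cross-sectional variance is infinite. No moment of order less than four is enough for this equivalence. With four moments we also determine the variance of partial sums of the aggregate, up to constants, at every horizon.
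\medskip

\noindent JEL Classification Code: C22, C43, E10.
\end{abstract}

\newpage

\section{Introduction}

Robinson (1978) and Granger (1980) showed that an average of heterogeneous AR(1) processes can have long memory although none of its components does. The linear theory has since been developed by Gon\c{c}alves and Gouri\'eroux (1988), Zaffaroni (2004) and Pesaran and Chudik (2014), among others.\footnote{Leipus et al.\ (2013) survey this literature.} Two of its results concern the law of motion of the aggregate under a common shock. Lewbel (1994) derived an infinite autoregression for it. Candelpergher, Miniconi and Pelgrin (2015) proved that the coefficients of this autoregression form a convergent series, whose sum is one exactly when the aggregate has long memory. Among the possible applications they name the aggregate dynamics of heterogeneous agent models.

In such models, however, individual adjustment is seldom linear. Agents may do nothing inside a band, adjust at a bounded speed, or meet a constraint. For real exchange rates, threshold adjustment (Obstfeld and Taylor, 1997) and heterogeneity (Imbs et al., 2005) are both standard explanations of measured persistence. With nonlinear units, the state of the economy is a cross-sectional distribution that evolves nonlinearly, and three questions arise. Does the aggregate have a law of motion in terms of its own past and the common shock? How much of that past is needed? And does long memory still correspond to a unit root? The first two are related to the approximate aggregation observed numerically by Krusell and Smith (1998). Earlier work on nonlinear aggregation asks how much nonlinearity survives averaging (Granger and Lee, 1999), derives aggregate forecasts for particular functional forms (van Garderen, Lee and Pesaran, 2000), or studies memory in explicit families such as log-linear units (Abadir and Talmain, 2002) and volatility models (Zaffaroni, 2007). We know of no earlier answer to these questions for a nonparametric class of units.

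We answer them for units with additive i.i.d.\ shocks and maps whose slopes lie in $[0,1]$, which is the nonlinear form of the usual restriction on the autoregressive coefficient. Theorem \ref{thm:ar} shows that the common shock, and hence the whole cross-section, can be recovered from the history of the mean. The number of lags needed for a given accuracy is bounded independently of the population. When the idiosyncratic shock has an exponential moment, the worst error with $n$ lags is $O(n^{-1/2}\log n)$, and it is at least of order $n^{-1/2}$ for Gaussian common shocks. Theorem \ref{thm:var} shows, under a fourth moment condition, that the memory of the aggregate is determined up to constants by the distribution of the individual variances. Theorem \ref{thm:root} adds a smoothness condition on the law of the common shock and proves the unit root characterization. The fourth moment plays no role in the linear theory, but here it cannot be lowered.

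The linear proofs rest on generating functions, which are no longer available. We use three other tools. The first is a deterministic inequality: an observer who starts from a bounded, mean-zero error about the cross-section makes a total forecast error that grows at most logarithmically in time. The second is a set of estimates showing that a single length governs the behavior of a unit, whatever the shape of its map. The third is an almost sure renewal theorem in the random environment created by the common shocks.

Section 2 sets out the model, and Section 3 states the results. Section 4 treats linear, threshold and bounded adjustment and gives the counterexample on moments. Section 5 concludes. All proofs are in the Appendix.

\section{Aggregating individual nonlinear processes}

We describe the units first and then pass to the large population limit.

\subsection{Individual dynamics}

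For $i\geq1$ and $t\in\mathbb{Z}$, let
\begin{equation}
x_{i,t}=f_{\theta_i}(x_{i,t-1})+\epsilon_t+\eta_{i,t}. \label{model}
\end{equation}
The types $\theta_i$ are i.i.d.\ with law $\mu$ on an arbitrary measurable space, and $(\theta,y)\mapsto f_\theta(y)$ is measurable. We call the pair $(\mu,f)$ a \emph{population}. The index $i$ is dropped for a generic unit.

\textbf{Assumption 1:} For every $\theta$, $f_\theta(0)=0$ and $0\leq f_\theta(y)-f_\theta(y')\leq y-y'$ whenever $y\geq y'$. The map $f_\theta$ is not the identity on $[0,\infty)$, nor on $(-\infty,0]$.

\textbf{Assumption 2:} The families $(\theta_i)$, $(\epsilon_t)$ and $(\eta_{i,t})$ are independent, and each is i.i.d. The shocks are centered, with variances $\sigma_\epsilon^2>0$ and $\sigma_\eta^2\geq0$ normalized by $\sigma_\epsilon^2+\sigma_\eta^2=1$.

\textbf{Assumption 3:} The stationary solution of (\ref{model}) satisfies $\ex|x_t|<\infty$, the expectation including the type.

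\textbf{Assumption 4:} $\ex\epsilon_t^4<\infty$ and $\ex\eta_t^4<\infty$.

\textbf{Assumption 5:} $\epsilon_t$ has an absolutely continuous density $\rho$ with $I=\int\rho'^2/\rho<\infty$.

Assumptions 4 and 5 are used only where stated. The condition $f_\theta(0)=0$ means that each unit is measured from its own rest point. For $f_\theta(y)=\varphi y$, Assumption 1 reads $0\leq\varphi<1$. It allows the slope to equal one on long intervals, and it imposes no uniform speed of mean reversion. Assumption 3 is the integrability needed for the law of large numbers. Assumption 5 holds for the Gaussian, logistic, Laplace and Student laws.

The adjustment $g_\theta(y)=y-f_\theta(y)$ is also nondecreasing and 1-Lipschitz. Define the \emph{scale} of a unit by
\begin{equation}
L_\theta=\inf\big\{r>0:\ r\min\big(g_\theta(r),-g_\theta(-r)\big)\geq1\big\}\in[1,\infty). \label{scale}
\end{equation}
We write $\ex_\theta$, $\pr_\theta$ and $\var_\theta$ for expectation, probability and variance given the type. The \emph{cross-sectional mean} $\av{Z}$ is the integral of $Z$ over the type and the idiosyncratic shocks, with the common shocks held fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the laws of the shocks, and $A\asymp B$ means $cB\leq A\leq CB$.

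\subsection{Aggregate dynamics}

\begin{proposition}\label{prop:exist}
Under Assumptions 1 and 2, Eq.\ (\ref{model}) has a unique stationary solution. It is a function of the type and of current and past shocks, and $\ex_\theta|x_t|\asymp L_\theta$. Thus Assumption 3 is equivalent to $\ex L_\theta<\infty$. When it holds,
\[
\frac1N\sum_{i=1}^Nx_{i,t}\longrightarrow X_t:=\av{x_t}\qquad\text{almost surely.}
\]
If Assumption 4 holds as well, then $\ex X_t^2<\infty$ and $\tau_\theta:=\var_\theta(x_t)\asymp L_\theta^2$.
\end{proposition}

Proof: See Appendix A.

Averaging (\ref{model}) gives
\begin{equation}
X_t=X_{t-1}-\Gamma_t+\epsilon_t,\qquad \Gamma_t=\av{g_\theta(x_{t-1})}. \label{agg}
\end{equation}
This equation is not closed, since $\Gamma_t$ depends on the joint distribution of types and states. When $X_t$ has finite variance we put $\gamma(k)=\cov(X_0,X_k)$, and we say that the aggregate has \emph{long memory} if $\sum_k|\gamma(k)|=\infty$.

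\section{The aggregate autoregression, long memory and the unit root}

We first close Eq.\ (\ref{agg}), then measure the memory of the aggregate, and finally relate that memory to the autoregressive coefficients.

\subsection{The function $G$}

The error made by describing the aggregate with $n$ of its lags is
\[
R_n=\inf_{G_n}\ \ex\big|X_t-\epsilon_t-G_n(X_{t-1},\dots,X_{t-n})\big|,
\]
the infimum being over measurable functions. For given laws of the shocks, let $R_n^*$ be the supremum of $R_n$ over all populations that satisfy Assumptions 1 and 3.

\begin{theorem}\label{thm:ar}
Let Assumption 2 hold.
\begin{itemize}
\item[(i)] $R_n^*\to0$. In particular, for every population satisfying Assumptions 1 and 3 there is a measurable function $G$ such that, almost surely,
\begin{equation}
X_t=G(X_{t-1},X_{t-2},\dots)+\epsilon_t. \label{AR}
\end{equation}
The histories $(X_s)_{s\leq t}$ and $(\epsilon_s)_{s\leq t}$ generate the same $\sigma$-field up to null sets.
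\item[(ii)] If $\ex e^{s|\eta_t|}<\infty$ for some $s>0$, then $R_n^*\leq Cn^{-1/2}\log n$ for all $n\geq2$.
\item[(iii)] If $\epsilon_t$ is Gaussian, then $R_n^*\geq\sigma_\epsilon\sqrt{2/(\pi(n+1))}$.
\end{itemize}
\end{theorem}

Proof: See Appendix B.

We make three remarks. First, the cross-sectional distribution of types and states at date $t$ is a function of $(\epsilon_s)_{s\leq t}$, and therefore of the history of $X$. A forecaster who knows the population and this history gains nothing from observing the cross-section. Second, the lower bound in (iii) comes from linear populations. So for Gaussian shocks, nonlinearity costs at most a logarithmic factor in the worst case. Third, $G_n$ depends on the population. The theorem bounds the information lost by discarding old observations and does not address estimation.

\subsection{The variance of partial sums}

\begin{theorem}\label{thm:var}
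Let Assumptions 1--4 hold, and let $\tau$ and $\tau'$ be the variances $\tau_\theta$ of two independently drawn types. Then $\gamma(k)$ is nonnegative and nonincreasing in $k\geq0$, and for all $n\geq1$
\begin{equation}
\var(X_1+\dots+X_n)\asymp n\,\ex\min(\tau\tau',\,n\tau,\,n\tau'). \label{variance}
\end{equation}
In particular, the aggregate has long memory if and only if $\ex\tau=\infty$.
\end{theorem}

Proof: See Appendix C.

The constants in (\ref{variance}) depend neither on the population nor on $n$. Hence replacing every unit by the linear AR(1) process with the same variance changes the variance of aggregate partial sums by at most a fixed factor.

\subsection{The coefficients $a_k(t)$ and their sum}

Under Assumption 5, $x_{t-1}$ has a density given the type, so the local slope $\varphi_t=f_\theta'(x_{t-1})\in[0,1]$ exists almost surely. Put $u_0(t)=1$ and $u_k(t)=\av{\varphi_t\varphi_{t-1}\cdots\varphi_{t-k+1}}$. Define $a_1(t),a_2(t),\dots$ recursively by
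\begin{equation}
u_k(t)=\sum_{j=1}^ka_j(t)\,u_{k-j}(t-j),\qquad k\geq1. \label{rec}
\end{equation}
For linear units, the $u_k$ are the moments of $\varphi$ and the $a_k$ are the coefficients of Lewbel (1994). In general they are random. The next result shows that the $a_k(t)$ are the autoregressive coefficients of (\ref{AR}), and that they are determined by the aggregate process alone.

\begin{proposition}\label{prop:coef}
Let Assumptions 1--3 and 5 hold, and fix $n$. The function $G$ has a version that is Lipschitz in its first $n$ arguments. For every such version, almost surely,
\[
\frac{\partial G}{\partial X_{t-k}}(X_{t-1},X_{t-2},\dots)=a_k(t),\qquad 1\leq k\leq n.
\]
\end{proposition}

Proof: See Appendix D.

In the linear case the $a_k$ are nonnegative, by the theorem of Kaluza (1928) on log-convex sequences. That argument does not extend: $a_2(t)$, which is a variance in the linear case, is now the cross-sectional covariance of $\varphi_t$ and $\varphi_{t-1}$. We show instead that $1-\sum_{k\leq n}a_k(t)$ is a renewal probability.

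\begin{theorem}\label{thm:root}
Let Assumptions 1--5 hold. Almost surely, the series $a(t)=\sum_{k\geq1}a_k(t)$ converges and all its partial sums lie in $[0,1]$. The following statements are equivalent:
\begin{itemize}
\item[(a)] the aggregate has long memory;
\item[(b)] $a(t)=1$ almost surely;
\item[(c)] $\sum_{k\geq0}u_k(t)=\infty$ almost surely;
\item[(d)] the cross-sectional variance $\av{(x_t-X_t)^2}$ is infinite almost surely;
\item[(e)] $\ex L_\theta^2=\infty$.
\end{itemize}
If they fail, the quantities in (c) and (d) are almost surely finite, $\ex a(t)<1$, and
\begin{equation}
\sum_{k\geq0}\big(1-a(t-k)\big)u_k(t)=1\qquad\text{almost surely.} \label{identity}
\end{equation}
\end{theorem}

Proof: See Appendix D.

\subsection{Time series implications}

Theorem \ref{thm:root} offers several ways to recognize long memory. Condition (b) is the unit root, and it holds in almost every state of the economy, not only on average. Condition (e) can be checked from the individual maps, without solving for any stationary distribution. Condition (d) concerns a single cross-section. The link with the cross-section is in fact quantitative.

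\begin{corollary}\label{cor:tail}
Let Assumptions 1--4 hold. Suppose that $\pr(|x_t|>r)\asymp r^{-\alpha}$ for $r\geq1$, with $1<\alpha<2$. Then $\gamma(k)\asymp k^{1-\alpha}$ for $k\geq1$. The constants here may depend on the population.
\end{corollary}

Proof: See Appendix C.

The memory parameter of the aggregate is thus $d=1-\alpha/2$, where $\alpha$ is the Pareto index of the deviations of units from their rest points. This relation does not involve the form of individual adjustment. Within the present class, it is a restriction that an explanation of long memory by aggregation places on micro data.

\section{Examples}

We compute the scale (\ref{scale}) for three adjustment rules. Assumptions 2, 4 and 5 are in force, except in Proposition \ref{prop:four}.

\paragraph{Linear adjustment}
If $f_\theta(y)=\varphi y$, then $L_\theta=(1-\varphi)^{-1/2}$. Condition (e) becomes $\ex[(1-\varphi)^{-1}]=\infty$, and (\ref{identity}) becomes $1-\sum_ka_k=1/\sum_ku_k$. This is the characterization of Candelpergher, Miniconi and Pelgrin (2015).

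\paragraph{Bands of inaction}
Let $g_\theta(y)=(1-\varphi)(|y|-B)^+\,\mathrm{sign}(y)$, with $B\geq0$ and $0\leq\varphi<1$. The unit is a random walk inside $[-B,B]$ and reverts toward the band outside it. The scale solves $(1-\varphi)L(L-B)=1$, so $L_\theta\asymp B+(1-\varphi)^{-1/2}$. Suppose that $\varphi$ is the same for all units and $\ex B<\infty$. Then long memory and the unit root occur if and only if $\ex B^2=\infty$. Dispersion in thresholds is therefore enough, even when $\varphi=0$.

\paragraph{Bounded adjustment}
Let $g_\theta(y)=\min(|y|,\lambda)\,\mathrm{sign}(y)$ with $0<\lambda\leq1$, so that $L_\theta=1/\lambda$. Let $\lambda$ have density $q\lambda^{q-1}$ with $q>1$. Long memory and the unit root occur if and only if $q\leq2$. By (\ref{variance}), the variance of partial sums is of order $n^{3-q}$ for $q<2$, $n\log^2n$ for $q=2$, and $n$ for $q>2$. The same rule shows that Assumption 4 cannot be weakened.

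\begin{proposition}\label{prop:four}
Let all units have bounded adjustment with $\lambda=1$, and let $\eta_{i,t}=0$. Suppose that Assumptions 2 and 5 hold and that $\ex|\epsilon_t|^3<\infty=\ex\epsilon_t^4$. Then $X_t$ has finite variance and long memory, while the cross-sectional variance is zero and $\pr(a(t)=0)>0$.
\end{proposition}

Proof: See Appendix E.

A rescaled Student law with four degrees of freedom satisfies these conditions and has all moments of order less than four. The mechanism is the one that produces nonsummable correlations of waiting times in queues (Daley, 1968).

\section{Conclusion}

The autoregressive theory of aggregation does not depend on linearity. For monotone nonexpansive units with additive shocks, the aggregate has an exact autoregression that can be truncated uniformly over populations. With four moments and a smooth common shock, this autoregression has a unit root exactly when the aggregate has long memory, and exactly when the cross-sectional variance is infinite. We have not determined whether the logarithm or the exponential moment in Theorem \ref{thm:ar}(ii) can be removed. Units that jump, as under $(S,s)$ rules, and feedback from the aggregate to the units lie outside our assumptions.

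\newpage
\section*{Appendix: Proofs}

\subsection*{Appendix A}

We fix a type, omit it from the notation, and use Assumptions 1 and 2. Put $v_t=\epsilon_t+\eta_t$, and let $\xi_k(y)$ be the state at date $k$ of a unit started from $y$ at date $0$. It is nondecreasing and 1-Lipschitz in $y$ and in each shock. By continuity, $\min(g(L),-g(-L))=1/L$, so $|g(y)|\geq1/L$ for $|y|\geq L$. Since $f(y)$ and $g(y)$ lie between $0$ and $y$,
\begin{equation}
\ex(f(y)+v_1)^2\leq y^2+1-yg(y),\qquad yg(y)\geq\max\big(g(y)^2,\ |y|/L-1\big). \label{drift}
\end{equation}

The first lemma combines a coupling with a concave distance and a Lyapunov function, in the manner of Eberle and Majka (2019).

\begin{lemma}\label{lem:couple}
For all $y,y'$, $\ \sum_{k\geq0}\ex|\xi_k(y)-\xi_k(y')|\leq C(L^3+Ly^2+Ly'^2)$.
\end{lemma}

Proof: Let $y>y'$. By monotonicity the $k$th term equals $\ex\xi_k(y)-\ex\xi_k(y')$, so we may compute it under any coupling. Choose $b$ such that the law of $v_1$ conditioned on $[-b,b]$ is not a point mass. If $|v_k|\leq b$, draw $v_k'$ independently from this conditional law; otherwise put $v_k'=v_k$. Then $v_k'$ has the law of $v_k$. The difference $\zeta=v_k-v_k'$ is symmetric, bounded by $2b$, and has $\ex\zeta^2>0$.

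Drive chains $Y_k$ and $Y'_k$ from $y$ and $y'$ by $v_k$ and $v_k'$ until $T=\inf\{k:Y_k\leq Y_k'\}$, and by identical shocks afterwards. Then $Y_k\leq Y_k'$ for $k\geq T$. With $A=16e^8/\ex\zeta^2$, let
\[
\Psi(y,y')=2L(y^2+y'^2)+AL^3\big(e^{2b}-e^{-(y-y')/L}\big).
\]
For $k\leq T$ we have $Y_k-Y'_k\geq-2b$, and so $\Psi(Y_k,Y'_k)\geq0$.

Consider one step from a state with $z=y-y'>0$. By (\ref{drift}), the first term of $\Psi$ has expected increment at most $8L-2z$. Since $f(y)-f(y')\leq z$ and $\ex e^{-\zeta/L}\geq1+\ex\zeta^2/(2L^2)$, the second has expected increment at most $-8Le^{8-z/L}$. The total is at most $-z$, both for $z\leq8L$ and for $z>8L$. Summing up to $T$ gives $\ex\sum_{k<T}(Y_k-Y_k')\leq\Psi(y,y')$. $\square$

\textbf{The stationary solution.} Suppose that $V,h\geq0$ are continuous and $\ex V(f(y)+v_1)\leq V(y)-h(y)+b$ for all $y$. Telescoping gives $\limsup_n n^{-1}\sum_{k<n}\ex h(\xi_k(0))\leq b$. Hence every weak limit point $\nu$ of the averaged laws of $\xi_k(0)$ satisfies
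\begin{equation}
\int h\,d\nu\leq b. \label{lyap}
\end{equation}
Take $V(y)=y^2$ and $h(y)=yg(y)$. By (\ref{drift}) the averaged laws are tight, and a limit point $\nu$ satisfies $\int yg(y)\,d\nu\leq1$ and $\int|y|\,d\nu\leq2L$. It is invariant because $f$ is continuous.

Let $(x_t)$ be the two-sided chain with marginal $\nu$, and let $x_t^{(m)}$ be the state at $t$ of a unit started from $0$ at $t-m$. By Lemma \ref{lem:couple} and dominated convergence,
\[
\ex|x_t-x_t^{(m)}|=\int\ex|\xi_m(y)-\xi_m(0)|\,d\nu(y)\longrightarrow0 .
\]
The same argument gives convergence in $\mathcal{L}^2$ if $\nu$ has a second moment. Thus $x_t$ is a function of current and past shocks. As a limit in probability of the $x_t^{(m)}$, it can be chosen measurable in the type as well.

If $(\tilde x_t)$ is any stationary solution, then on $\{|\tilde x_{t-m}|\leq r\}$ both $\tilde x_t$ and $x_t^{(m)}$ lie between the trajectories started from $\pm r$ at $t-m$. Letting $m\to\infty$ and then $r\to\infty$ gives $\tilde x_t=x_t$.

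\begin{lemma}\label{lem:unit}
The stationary solution of a given type has the following properties.
\begin{itemize}
\item[(a)] $\ex g(x_0)^2\leq1$, $\ex|x_0|\leq2L$ and $\ex|g(x_0)|\leq4/L$.
\item[(b)] $\pr(|x_0-y|>cL)\geq c$ for every $y$.
\item[(c)] Under Assumption 4, $\ex|x_0|^3\leq CL^3$ and $\var(x_1+\dots+x_n)\leq CnL^4$.
\item[(d)] Under Assumption 5, $x_0$ has a density bounded by $C/L$.
\end{itemize}
\end{lemma}

Proof: (a) The first two bounds follow from $\ex[x_0g(x_0)]\leq1$ and (\ref{drift}). For the third, suppose that $g(L)=1/L$, the other case being symmetric. Then $g(y)^+\leq(1+yg(y))/L$, so $\ex g(x_0)^+\leq2/L$. Stationarity gives $\ex g(x_0)=0$, and the bound follows.

(b) Put $z=f(x_0)$ and $\kappa(u)=\ex|u+v_1|-|u|$. The function $\kappa$ is continuous and nonnegative, and $\kappa(0)>0$. By stationarity and (a),
\[
\ex\kappa(z-y)=\ex|x_0-y|-\ex|z-y|\leq4/L .
\]
Covering by intervals of a small fixed length, we obtain
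\begin{equation}
\pr(|z-y|\leq r)\leq C_0(1+r)/L\qquad\text{for all $y$ and $r$.} \label{conc}
\end{equation}
The same bound holds for $x_1=z+v_1$. This proves (b) for $L\geq4C_0$. For smaller $L$, use $\pr(|x_1-y|\leq r)\leq\sup_{y'}\pr(|v_1-y'|\leq r)$, which is less than one for small $r$.

(c) We have $\ex(f(y)+v_1)^4\leq f(y)^4+C(1+y^2)$ and $y^4-f(y)^4\geq|y|^3|g(y)|\geq|y|^3/L-L^2$. Therefore
\[
\ex(f(y)+v_1)^4\leq y^4-|y|^3/(2L)+CL^2,
\]
and (\ref{lyap}) bounds the third moment. Let $Y,Y'$ be independent with law $\nu$, and independent of the shocks. Then
\begin{equation}
\cov(x_0,x_k)=\tfrac12\,\ex\big[\,|Y-Y'|\,|\xi_k(Y)-\xi_k(Y')|\,\big]. \label{covid}
\end{equation}
By Lemma \ref{lem:couple} and the third moment bound, the sum over $k\geq0$ is at most $CL^4$.

(d) The density $\rho_v$ of $v_1$ satisfies $\int|\rho_v'|\leq\int|\rho'|\leq\sqrt I$. Hence $\sum_{j\in\mathbb{Z}}\sup_{[j,j+1]}\rho_v\leq1+\sqrt I$. By (\ref{conc}), the density $\ex\rho_v(y-z)$ of $x_1$ is at most $C/L$. $\square$

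\textbf{Proof of Proposition \ref{prop:exist}.} Parts (a) and (b) give $\ex_\theta|x_0|\asymp L_\theta$. Given the common shocks the units are i.i.d., so the strong law yields the limit. Under Assumption 4, parts (b) and (c) give
\begin{equation}
\tau_\theta\asymp\ex_\theta x_0^2\asymp L_\theta^2,\qquad \ex_\theta\min(x_0^2,r)\asymp\min(\tau_\theta,r)\quad(r>0). \label{moments}
\end{equation}
Finally, Minkowski's inequality gives $\|X_0\|_2\leq C\,\ex L_\theta<\infty$. $\square$

\subsection*{Appendix B}

The proof of Theorem \ref{thm:ar} constructs an observer who simulates the units and is told one rounded number about the initial cross-section. An entropy bound then removes this extra information. The errors of the observer are controlled by the following deterministic lemma, of which part (b) is the essential one.

\begin{lemma}\label{lem:log}
Let $\av{\cdot}$ be integration on a probability space. Let $\phi_1,\phi_2,\dots$ be measurable functions with values in $[0,1]$, let $\delta_0$ be integrable, and let $d_1,d_2,\dots$ be real numbers. Define
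\begin{equation}
e_t=\av{(1-\phi_t)\delta_{t-1}}-d_t,\qquad\delta_t=\phi_t\delta_{t-1}+e_t. \label{err}
\end{equation}
\begin{itemize}
\item[(a)] If $d\equiv0$, then $|e_t|\leq\av{|\delta_0|}$ for all $t$.
\item[(b)] If $d\equiv0$, $\av{\delta_0}=0$ and $\delta_0$ takes values in an interval of length $\Lambda>0$, then
\[
\sum_{t=1}^n|e_t|\leq\Lambda\log(1+2n).
\]
\item[(c)] If $\delta_0=0$ and all the $\phi_t$ equal one on a set $\mathsf S$ of measure $w$, then $w\sum_{t=1}^n|e_t|\leq\sum_{t=1}^n|d_t|$.
\end{itemize}
\end{lemma}

Proof: Let $\mathsf S$ be any set, possibly empty, on which all the $\phi_t$ equal one. Let $w$ be its measure and $\mathsf F$ its complement. We have
\[
\av{|\delta_t|\un_{\mathsf F}}\leq\av{\phi_t|\delta_{t-1}|\un_{\mathsf F}}+(1-w)|e_t|,\qquad
|e_t|\leq\av{(1-\phi_t)|\delta_{t-1}|\un_{\mathsf F}}+|d_t| .
\]
Adding gives $\av{|\delta_t|\un_{\mathsf F}}+w|e_t|\leq\av{|\delta_{t-1}|\un_{\mathsf F}}+|d_t|$. Summing over $t$ proves (c). With $\mathsf S$ empty and $d\equiv0$, we see that $\av{|\delta_t|}$ is nonincreasing, which proves (a).

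In case (b), $\av{\delta_t}=0$ for all $t$. An interval containing the values of $\delta_{t-1}$ therefore contains $0$, and so it contains the values of $\phi_t\delta_{t-1}$. By induction, $\delta_t$ takes values in an interval of length $\Lambda$, and $|\delta_t|\leq\Lambda$.

Put $H_t=\av{\delta_t^+}=\av{\delta_t^-}$. Then $|e_t|\leq H_{t-1}\leq\Lambda$. If $e_t\geq0$,
\[
\delta_t^-\leq(\delta_{t-1}^--e_t)^+\leq(1-e_t/\Lambda)\,\delta_{t-1}^- .
\]
If $e_t\leq0$, the same holds for positive parts, with $|e_t|$ in place of $e_t$. In both cases $H_t\leq H_{t-1}\exp(-|e_t|/\Lambda)$. Thus $z_t=\sum_{s\leq t}|e_s|/\Lambda$ satisfies $z_t-z_{t-1}\leq\exp(-z_{t-1})\leq1$. Since $e^u\leq1+2u$ on $[0,1]$, we get $\exp(z_t)\leq\exp(z_{t-1})+2$. $\square$

\textbf{Proof of Theorem \ref{thm:ar}.} Fix $n\geq1$, $M\geq1$ and $r\geq0$. Call a unit slow if $L_\theta>M$ and fast otherwise. Denote these sets by $\mathsf S$ and $\mathsf F$, and let $w$ be the measure of $\mathsf S$. If $w=1$, then $R_n\leq\ex|\Gamma_t|\leq4/M$ by Lemma \ref{lem:unit}(a), and the bound (\ref{master}) below holds. So let $w<1$.

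\emph{Step 1: the size of fast units.} A fast unit satisfies $f_\theta(y)\leq\max(M,y-1/M)$. Iterating this for $x_0^{(m)}$ and passing to the limit gives
\[
x_0\leq M+\sup_{k\geq1}\big(v_0+\dots+v_{1-k}-(k-1)/M\big).
\]
Together with the symmetric lower bound, this yields $|x_0|\leq2M+Z_\epsilon+Z_\eta$ on $\mathsf F$, where
\[
Z_\epsilon=\sup_{k\geq0}\Big(|\epsilon_0+\dots+\epsilon_{1-k}|-\frac k{2M}\Big)
\]
and $Z_\eta$ is defined likewise. A centered random walk $S_k$ with step variance $\sigma^2$ satisfies $\ex\sup_{k\geq0}(S_k-bk)\leq\sigma^2/(2b)$ for $b>0$ (Kingman, 1962). Hence $\ex Z_\epsilon\leq2M$ and $\ex Z_\eta\leq2M$. The variable $B=2M+Z_\epsilon+r$ depends only on the common shocks, and
\begin{equation}
\ex B\leq4M+r,\qquad\av{(|x_0|-B)^+\un_{\mathsf F}}\leq\ex(Z_\eta-r)^+. \label{tail}
\end{equation}

\emph{Step 2: the observer.} Let $Q$ be $\av{x_0\un_{\mathsf F}}/(1-w)$, rounded down to a multiple of $1/n$. For fast units set $\hat x_0=Q$ and, for $t\geq1$,
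\[
\hat\Gamma_t=\av{g_\theta(\hat x_{t-1})\un_{\mathsf F}},\qquad
\hat x_t=f_\theta(\hat x_{t-1})+\eta_t+(X_t-X_{t-1}+\hat\Gamma_t).
\]
The bracket integrates out the type and the idiosyncratic shocks. So $\hat\Gamma_t$ is a function of $Q,X_0,\dots,X_{t-1}$.

Put $e_t=\hat\Gamma_t-\Gamma_t$ and $d_t=\av{g_\theta(x_{t-1})\un_{\mathsf S}}$. On $\mathsf F$, let $\delta_t=\hat x_t-x_t$, and let $\phi_t\in[0,1]$ be the slope of the chord of $f_\theta$ between $x_{t-1}$ and $\hat x_{t-1}$ (one if they coincide). On $\mathsf S$, let $\phi_t=1$, $\delta_0=0$ and $\delta_t=\delta_{t-1}+e_t$. By (\ref{agg}), these quantities satisfy (\ref{err}).

With the realized $\phi_t$ held fixed, (\ref{err}) is linear in $(\delta_0,d)$. Let $\tilde x$ be the projection of $x_0$ on $[-B,B]$, and let $\tilde m$ be its mean over $\mathsf F$. Write $\delta_0=\delta_0'+\delta_0''$ with $\delta_0'=(\tilde m-\tilde x)\un_{\mathsf F}$. Then $\delta_0'$ has mean zero and takes values in $[\tilde m-B,\tilde m+B]$. By (\ref{tail}), $\av{|\delta_0''|}\leq1/n+2\ex(Z_\eta-r)^+$. By Lemma \ref{lem:unit}(a), $\ex|d_t|\leq4w/M$; in particular $d\equiv0$ if $w=0$. Apply parts (b), (a) and (c) of Lemma \ref{lem:log} to $\delta_0'$, $\delta_0''$ and $d$ respectively. This gives
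\begin{equation}
\frac1n\sum_{t=1}^n\ex|e_t|\leq\Delta:=\frac{2(4M+r)\log(1+2n)+1}{n}+2\ex(Z_\eta-r)^++\frac4M. \label{Delta}
\end{equation}

\emph{Step 3: removing $Q$.} We use the chain rule for mutual information, as Sharan et al.\ (2018) do for prediction from short windows. An integer-valued variable with absolute mean at most $b$ has entropy at most $1+\log(1+2b)$, by comparison with the law proportional to $e^{-|j|/b}$. Since $\ex|nQ|\leq2Mn+1$, the entropy of $Q$ is at most $1+\log(7Mn)$. Let $\mathcal G_t=\sigma(X_0,\dots,X_{t-1})$, and let $I_t$ be the mutual information of $Q$ and $X_t$ given $\mathcal G_t$. Then $\sum_{t=1}^nI_t\leq1+\log(7Mn)$.

Put $Y_t=X_t-X_{t-1}=\epsilon_t-\Gamma_t$, so that $\ex Y_t^2\leq2$ by Lemma \ref{lem:unit}(a). Let $m_t=\ex[Y_t|\mathcal G_t]$ and $m_t'=\ex[Y_t|\mathcal G_t,Q]$. For probability densities $p_1,p_2$ with respect to any measure, the Cauchy--Schwarz inequality gives
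\[
\Big|\int y(p_1-p_2)\Big|^2\leq2\int y^2(p_1+p_2)\int(\sqrt{p_1}-\sqrt{p_2})^2\leq2\int y^2(p_1+p_2)\int p_1\log\frac{p_1}{p_2}.
\]
Apply this to the two conditional laws of $Y_t$. A second use of Cauchy--Schwarz yields $\ex|m_t-m_t'|\leq\sqrt{8I_t}$.

For $t\geq1$, $\epsilon_t$ is independent of $(\mathcal G_t,Q)$, so $m_t'=-\ex[\Gamma_t|\mathcal G_t,Q]$. As $\hat\Gamma_t$ is $(\mathcal G_t,Q)$-measurable, $\ex|\Gamma_t+m_t'|\leq2\ex|e_t|$. Finally, $X_{t-1}+m_t$ is a function of $t$ lags, so $R_n\leq\ex|\Gamma_t+m_t|$ for $t\leq n$. Averaging over $t$, we obtain
\begin{equation}
R_n\leq2\Delta+\Big(\frac{8(1+\log(7Mn))}n\Big)^{1/2}. \label{master}
\end{equation}
The right side does not depend on the population.

\emph{Step 4: parts (i) and (ii).} Letting $n$, then $r$, then $M$ tend to infinity gives $R_n^*\to0$. Hence $X_t-\epsilon_t$ is an $\mathcal L^1$ limit of functions of $(X_s)_{s<t}$. This gives (\ref{AR}) and one inclusion of $\sigma$-fields. The other inclusion follows from Proposition \ref{prop:exist}.

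Under the hypothesis of (ii), $\ex e^{s\eta_t}\leq e^{s^2}$ for small $|s|$. Take $s=\pm1/(2M)$ with $M$ large. The maximal inequality for nonnegative supermartingales gives $\pr(Z_\eta>r)\leq2e^{-r/(2M)}$, so $\ex(Z_\eta-r)^+\leq4Me^{-r/(2M)}$. The choice $M=\sqrt n/\log n$, $r=2M\log n$ in (\ref{master}) proves (ii) for large $n$. For the remaining $n$, use $R_n\leq\ex|\Gamma_t|\leq1$.

\emph{Step 5: part (iii).} Take linear units, with coefficient $\varphi=\sqrt{1-w^2}$ with probability $w$ and coefficient $0$ otherwise. Then $X_t=\epsilon_t+W_t$, where $W_t=w\sum_{k\geq1}\varphi^k\epsilon_{t-k}$. As $w\to0$, the covariance matrix of $(W_t,X_{t-1},\dots,X_{t-n})$ tends to that of $(W,W+\epsilon_1,\dots,W+\epsilon_n)$, with $W$ an independent copy of $\epsilon_1$. The conditional variance of $W_t$ given the $n$ lags therefore tends to $\sigma_\epsilon^2/(n+1)$. For a Gaussian law the least mean absolute error is $\sqrt{2/\pi}$ times the standard deviation. $\square$

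\subsection*{Appendix C}

We use Harris's inequality: square integrable nondecreasing functions of finitely many independent real variables have nonnegative covariance (Esary, Proschan and Walkup, 1967). It extends to the stationary variables below through the $\mathcal L^2$ approximations $x_t^{(m)}$.

\textbf{Proof of Theorem \ref{thm:var}.} For $k\geq0$, Harris's inequality gives $\gamma(k)\geq0$ and $\gamma(k)-\gamma(k+1)=\cov(X_0,\Gamma_{k+1})\geq0$.

Fix a type and put $\beta_k=\ex_\theta[x_k\epsilon_0]$. Then $\beta_k=0$ for $k<0$ and $\beta_0=\sigma_\epsilon^2$. For $k\geq0$ we have $\beta_k\geq0$ and $\beta_k-\beta_{k+1}=\ex_\theta[g(x_k)\epsilon_0]\geq0$. We claim that
\begin{equation}
\sum_{k\geq0}\beta_k\leq CL^2,\qquad\beta_k\geq\sigma_\epsilon^2/2\quad\text{for }0\leq k\leq c_1L^2, \label{beta}
\end{equation}
where $c_1>0$ depends only on the laws of the shocks. Let $S_n=\epsilon_1+\dots+\epsilon_n$. By Lemma \ref{lem:unit}(c),
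\begin{equation}
\sum_{k=0}^{n-1}(n-k)\beta_k=\ex_\theta[(x_1+\dots+x_n)S_n]\leq CnL^2. \label{CS}
\end{equation}
Dividing by $n$ and letting $n\to\infty$ proves the first claim.

For the second, let $W_k=\sum_{j=0}^{k-1}g(x_j)=x_0-x_k+v_1+\dots+v_k$. For $k\leq L^2$, Lemma \ref{lem:unit} gives $\|W_k\|_1\leq4k/L$ and $\|W_k\|_3\leq CL$. Also $\|S_k\|_4\leq C\sqrt k$. By H\"older's inequality,
\[
k\sigma_\epsilon^2-\sum_{j=0}^{k-1}\beta_j=\ex_\theta[W_kS_k]\leq\|W_k\|_1^{5/8}\|W_k\|_3^{3/8}\|S_k\|_4\leq Ck\,(k/L^2)^{1/8}.
\]
If $c_1$ is small and $1\leq k\leq c_1L^2$, this bound at $2k$ gives $\frac32k\sigma_\epsilon^2\leq\sum_{j<2k}\beta_j\leq k\sigma_\epsilon^2+k\beta_k$. This proves (\ref{beta}).

\emph{Upper bound.} Let $\bar x_t^\theta$ be the mean of $x_t$ given the type and the common shocks, so that $X_t=\int\bar x^\theta_t\,d\mu(\theta)$. Take two types with scales $L\leq L'$. The approximation of $\bar x_t^{\theta'}$ obtained from $x_t^{(m)}$ is 1-Lipschitz in each common shock. Subtracting it from $\epsilon_{t-m+1}+\dots+\epsilon_t$ therefore leaves a nondecreasing function. This comparison, as in Newman (1980), gives by Harris's inequality
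\[
\cov(\bar x_s^\theta,\bar x_t^{\theta'})\leq\sum_k\beta_k(\theta)\leq CL^2\qquad\text{for all }s,t.
\]
Hence the covariance of $\sum_{t=1}^n\bar x_t^\theta$ and $\sum_{t=1}^n\bar x_t^{\theta'}$ is at most $Cn^2L^2$. By Cauchy--Schwarz and Lemma \ref{lem:unit}(c), it is also at most $CnL^2L'^2$. Integrating over both types and using (\ref{moments}) gives the upper bound in (\ref{variance}).

\emph{Lower bound.} Let $V_n$ be the left side of (\ref{variance}). Let $m,m'$ be independent copies of $\lceil c_1L_\theta^2\rceil$. By Bessel's inequality and (\ref{beta}),
\[
V_n\geq\sigma_\epsilon^{-2}\sum_{s\in\mathbb{Z}}\Big(\sum_{t=1}^n\int\beta_{t-s}\,d\mu\Big)^2\geq c\,\ex\mathcal N .
\]
Here $\mathcal N$ counts the triples $(s,t,t')$ with $1\leq t,t'\leq n$, $0\leq t-s<m$ and $0\leq t'-s<m'$. If $m\leq m'$, every triple with
\[
1\leq t\leq\lceil n/2\rceil,\qquad 0\leq t-s<m/2,\qquad 0\leq t'-t<\min(m',n)/2
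\]
is counted. So $\mathcal N\geq n\min(mm',nm,nm')/8$, and by symmetry this also holds if $m>m'$. This proves (\ref{variance}).

Finally, $V_n/n\to\sum_{k\in\mathbb{Z}}\gamma(k)$ and $\ex\min(\tau\tau',n\tau,n\tau')\to(\ex\tau)^2$, both by monotone convergence. This gives the criterion for long memory. $\square$

\textbf{Proof of Corollary \ref{cor:tail}.} By (\ref{moments}), $\ex\min(\tau,r)\asymp r^{1-\alpha/2}$ for $r\geq1$. In particular $\pr(\tau>r)\leq Cr^{-\alpha/2}$. Considering the position of $n$ relative to $\tau$ and $\tau'$, one checks that
\[
\ex\min(\tau\tau',n\tau,n\tau')=\big(\ex\min(\tau,n)\big)^2+n\int_n^\infty\pr(\tau>r)^2\,dr .
\]
Hence $V_n\asymp n^{3-\alpha}$. Since $\gamma$ is nonincreasing, $\gamma(n)\leq V_n/n^2\leq Cn^{1-\alpha}$. For every integer $j\geq1$ it follows that
\[
c(jn)^{3-\alpha}\leq V_{jn}\leq Cjn^{3-\alpha}+2j^2n^2\gamma(n).
\]
As $3-\alpha>1$, a large fixed $j$ gives $\gamma(n)\geq cn^{1-\alpha}$. $\square$

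\subsection*{Appendix D}

\textbf{Proof of Proposition \ref{prop:coef}.} Hold the common shocks before $t-n$ fixed. By Theorem \ref{thm:ar} they are functions of $(X_s)_{s<t-n}$. For $t-n\leq s\leq t$, the variable $X_s-\epsilon_s$ is a Lipschitz function of $\epsilon_{t-n},\dots,\epsilon_{s-1}$. Thus
\[
T:(\epsilon_{t-n},\dots,\epsilon_{t-1})\mapsto(X_{t-n},\dots,X_{t-1})
\]
is a triangular bi-Lipschitz bijection of $\mathbb{R}^n$. Composing $X_t-\epsilon_t$ with $T^{-1}$ gives the required version of $G$.

For almost every path of common shocks and almost every unit, $f_\theta$ is differentiable at all the $x_s$. By the chain rule and dominated convergence, each $X_s$ is then differentiable in the remaining shocks, with $\partial X_s/\partial\epsilon_{s-k}=u_k(s)$. The Jacobian of $T$ is triangular with unit diagonal, so $T^{-1}$ and $G$ are differentiable at the observed point. By the chain rule the partial derivatives of $G$ solve (\ref{rec}), which has a unique solution.

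Lastly, $(X_{t-n},\dots,X_{t-1})$ has a density given the earlier history. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So the version does not matter. $\square$

The proof of Theorem \ref{thm:root} needs two lemmas. The first concerns the cumulated response of one unit, $D=1+\sum_{k\geq1}\varphi_0\varphi_{-1}\cdots\varphi_{1-k}$. Note that $\av D=\sum_ku_k(0)$.

\begin{lemma}\label{lem:D}
Under Assumptions 1, 2, 4 and 5, $\ex_\theta D\leq CL_\theta^2$, and $\pr_\theta(D\leq rL_\theta^2)\leq C\sqrt r$ for all $r>0$.
\end{lemma}

Proof: Let $\psi=-\rho'/\rho$, so that $\psi(\epsilon_0)$ has mean zero and variance $I$. The state $x_k$ is Lipschitz in $\epsilon_0$, with derivative $\varphi_1\cdots\varphi_k$. Integration by parts gives $\ex_\theta[\varphi_1\cdots\varphi_k]=\ex_\theta[x_k\psi(\epsilon_0)]$. The argument of (\ref{CS}), with $\psi(\epsilon_t)$ in place of $\epsilon_t$, now gives the first bound.

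For the second, let $J(y)=\ex[1-\xi_k'(y)]\in[0,1]$, which is defined for almost every $y$. Let $\Phi$ be the distribution function of $\nu$, and let $Y,Y'$ be as in (\ref{covid}). At each step, the distance between two trajectories decreases by at most the sum of their absolute adjustments. By Lemma \ref{lem:unit}(a),
\[
\int2\Phi(y)(1-\Phi(y))J(y)\,dy=\ex\big[|Y-Y'|-|\xi_k(Y)-\xi_k(Y')|\big]\leq8k/L .
\]
The set where $\Phi(1-\Phi)<b$ has $\nu$-measure at most $4b$, and $\nu$ has density at most $C/L$. Thus $\int J\,d\nu\leq4b+Ck/(bL^2)$. Taking $b=\sqrt k/L$ gives
\[
\ex_\theta[1-\varphi_1\cdots\varphi_k]\leq C\sqrt k/L .
\]
The terms of $D$ are nonincreasing. By stationarity and Markov's inequality, $\pr_\theta(D<(k+1)/2)\leq C\sqrt k/L$, and this also holds for $k=0$. Take $k=\lfloor2rL^2\rfloor$. $\square$

We now identify the partial sums of the coefficients. For $s\leq t$ let $U(s,t)=u_{t-s}(t)$, and for $s<t$ let
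\[
K(s,t)=U(s,t-1)-U(s,t)=\av{\varphi_{s+1}\cdots\varphi_{t-1}(1-\varphi_t)}\geq0 .
\]
Note that $K(s,t)$ is nondecreasing in $s$. By Lemma \ref{lem:D} and dominated convergence, $\ex U(s,t)\to0$ as $t\to\infty$. By monotonicity $U(s,t)\to0$ almost surely, so $\sum_{t>s}K(s,t)=1$.

Let $p(s,t)$ be the probability that an increasing chain on $\mathbb{Z}$ with transition kernel $K$, started at $s$, visits $t$. Then $p(s,s)=1$, $p(s,t)=0$ for $t<s$, and
\begin{equation}
p(s,t)=\sum_{r<t}p(s,r)K(r,t)\quad(s<t),\qquad\sum_{r\leq t}p(s,r)U(r,t)=1\quad(s\leq t). \label{renewal}
\end{equation}
The second identity decomposes according to the last point visited up to $t$.

Regard $p$ and $U$ as upper triangular matrices. Let $N$ be the upper triangular matrix with $N(t,t)=1$ and $N(s,t)=-a_{t-s}(t)$ for $s<t$. Eq.\ (\ref{rec}) says that $UN$ is the identity. Hence $p=(pU)N$, which by (\ref{renewal}) reads
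\begin{equation}
1-\sum_{k=1}^na_k(t)=p(t-n,t)\in[0,1]. \label{partial}
\end{equation}

The next lemma carries the limit superior argument of Erd\H{o}s, Feller and Pollard (1949) over to the random kernel $K$.

\begin{lemma}\label{lem:renewal}
Let $\ell(t)=\limsup_{s\to-\infty}p(s,t)$.
\begin{itemize}
\item[(a)] If $\av D=\infty$ almost surely, then $\ell(t)=0$ almost surely.
\item[(b)] If $\av D<\infty$ almost surely, then almost surely $p(s,t)\to\ell(t)$ as $s\to-\infty$, and $\sum_{r\leq t}\ell(r)U(r,t)=1$.
\end{itemize}
\end{lemma}

Proof: The sequence $\ell(t)$ is a fixed function of the shifted common shocks, so it is stationary and ergodic. By stationarity, $\ex\sum_{r<0}K(r,0)=\ex\sum_{t>0}K(0,t)=1$. Thus $K(\cdot,t)$ is almost surely summable, and the reverse Fatou lemma in (\ref{renewal}) gives
\begin{equation}
\ell(t)\leq\sum_{r<t}\ell(r)K(r,t). \label{sub}
\end{equation}
By stationarity again, the right side has expectation $\ex[\ell(0)\sum_{t>0}K(0,t)]=\ex\ell(0)$. So almost surely (\ref{sub}) is an equality for every $t$. Fix such a realization.

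Write $r\preceq t$ if $p(r,t)>0$. This relation is reflexive and transitive. Suppose that $s_j\to-\infty$ and $p(s_j,t)\to\ell(t)$. If $K(r,t)>0$, then $p(s_j,r)\to\ell(r)$. Indeed, a smaller limit along a subsequence would make (\ref{sub}) strict, by the reverse Fatou lemma. Iterating along a path of the chain, $p(s_j,r)\to\ell(r)$ for every $r\preceq t$.

Any two dates $r<r'$ have a common upper bound for $\preceq$. By (\ref{renewal}), there is $q\in[r,r']$ with $p(r,q)U(q,r')>0$. Since $U(q,r')=\sum_{t>r'}K(q,t)$, some $t>r'$ has $K(q,t)>0$. Then $K(r',t)\geq K(q,t)>0$, so $r\preceq t$ and $r'\preceq t$.

By induction every finite set of dates has an upper bound. Hence there is a single sequence $s_j$ along which $p(s_j,r)\to\ell(r)$ for all $r$ in that set. Passing to the limit in the second identity of (\ref{renewal}), and then enlarging the set, we obtain
\begin{equation}
\sum_{r\leq t}\ell(r)U(r,t)\leq1\qquad\text{for every }t. \label{flux}
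\end{equation}

(a) Suppose that $\ex\ell(0)=2b>0$. By the ergodic theorem there is a finite random $b'$ such that $\sum_{k=0}^m\ell(-k)\geq b(m+1)-b'$ for all $m$. The sequence $u_k(0)$ is nonnegative and nonincreasing, with $u_0(0)=1$. Summation by parts gives
\[
\sum_{k=0}^m\ell(-k)u_k(0)\geq b\sum_{k=0}^mu_k(0)-b'\longrightarrow\infty,
\]
which contradicts (\ref{flux}).

(b) Let $\ell'=\liminf_{s\to-\infty}p(s,t)$. Now $U(\cdot,t)$ is summable. Apply the reverse Fatou lemma to the second identity of (\ref{renewal}), along a sequence that attains $\ell'$. With (\ref{flux}) this gives
\[
1\leq\ell'+\sum_{r<t}\ell(r)U(r,t)\leq1-(\ell(t)-\ell').
\]
So $\ell'=\ell(t)$, and (\ref{flux}) is an equality. $\square$

\textbf{Proof of Theorem \ref{thm:root}.} Statements (a) and (e) are equivalent by Theorem \ref{thm:var} and (\ref{moments}). The bound on partial sums is (\ref{partial}).

Suppose that $\ex L_\theta^2<\infty$. By Lemma \ref{lem:D} and (\ref{moments}), $\av D$ and $\av{x_0^2}$ are integrable, hence finite. By Lemma \ref{lem:renewal}(b) and (\ref{partial}), the series converges, $a(t)=1-\ell(t)$, and (\ref{identity}) holds. That identity excludes $\ex\ell(0)=0$, so $\ex a(t)<1$. Thus (b), (c) and (d) all fail.

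Suppose that $\ex L_\theta^2=\infty$. We use an argument of Jeulin (1982). Let $Z$ be either $D$ or $x_0^2$. By Lemma \ref{lem:D} or Lemma \ref{lem:unit}(d), $\pr_\theta(Z\leq rL_\theta^2)\leq C\sqrt r$. Assume that the event $A=\{\av Z\leq b\}$ has positive probability for some finite $b$. Choose $r>0$ with $C\sqrt r\leq\pr(A)/2$. Since $A$ is independent of the type,
\[
b\geq\ex[Z\un_A]\geq\int rL_\theta^2\,\pr_\theta\big(A\cap\{Z>rL_\theta^2\}\big)\,d\mu(\theta)\geq\tfrac12\,r\,\pr(A)\,\ex L_\theta^2=\infty .
\]
This contradiction proves (c) and (d). Lemma \ref{lem:renewal}(a) and (\ref{partial}) then show that the series converges to one. $\square$

\subsection*{Appendix E}

\textbf{Proof of Proposition \ref{prop:four}.} All units coincide, so $X_t=x_t$ and the cross-sectional variance is zero. Taylor's formula gives $\ex|z+\epsilon_1|^3\leq|z|^3+C(1+|z|)$, and $|y|^3-|f(y)|^3\geq y^2-1$. So (\ref{lyap}), with $V(y)=|y|^3$ and $h(y)=y^2/2$, gives $\ex x_0^2<\infty$.

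Next we show that $\ex|x_0|^3=\infty$, as in the moment theorem of Kiefer and Wolfowitz (1956) for queues. Let $h_r$ be the convex $C^1$ function that equals $y^4$ on $[-r,r]$ and is affine on each side of it. Put $z=f(x_0)$. By stationarity and $|g|\leq1$,
\[
\ex\big[h_r(z+\epsilon_1)-h_r(z)-h_r'(z)\epsilon_1\big]=\ex[h_r(x_0)-h_r(z)]\leq4\,\ex|x_0|^3 .
\]
The integrand on the left is nonnegative. As $r\to\infty$ it tends to $6z^2\epsilon_1^2+4z\epsilon_1^3+\epsilon_1^4\geq\epsilon_1^4/3$. Fatou's lemma gives the claim.

Since $|\xi_k(y)-\xi_k(y')|\geq(|y-y'|-2k)^+$, Eq.\ (\ref{covid}) yields
\[
\sum_{k\geq0}\gamma(k)\geq\tfrac18\,\ex|Y-Y'|^3=\infty .
\]

Finally, (\ref{rec}) gives $a_1(t)=\un\{|x_{t-1}|>1\}$ and $a_k(t)=0$ for $k\geq2$. Suppose that $|x_0|>1$ almost surely. Then all adjustments equal $\pm1$, so $\xi_k(Y)-\xi_k(Y')\equiv Y-Y'$ modulo $2$ for every $k$. The left side tends to zero by Lemma \ref{lem:couple}, whereas $Y-Y'$ has a density. This is impossible, so $\pr(a(t)=0)>0$. $\square$

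\section*{References}
\small

Abadir, K. and G. Talmain (2002). Aggregation, persistence and volatility in a macro model. \emph{Review of Economic Studies} 69, 749--779.

Candelpergher, B., M. Miniconi and F. Pelgrin (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

Daley, D. J. (1968). The serial correlation coefficients of waiting times in a stationary single server queue. \emph{Journal of the Australian Mathematical Society} 8, 683--699.

Eberle, A. and M. B. Majka (2019). Quantitative contraction rates for Markov chains on general state spaces. \emph{Electronic Journal of Probability} 24.

Erd\H{o}s, P., W. Feller and H. Pollard (1949). A property of power series with positive coefficients. \emph{Bulletin of the American Mathematical Society} 55, 201--204.

Esary, J. D., F. Proschan and D. W. Walkup (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics} 38, 1466--1474.

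Gon\c{c}alves, E. and C. Gouri\'eroux (1988). Agr\'egation de processus autor\'egressifs d'ordre 1. \emph{Annales d'\'Economie et de Statistique} 12, 127--149.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14, 227--238.

Granger, C. W. J. and T.-H. Lee (1999). The effect of aggregation on nonlinearity. \emph{Econometric Reviews} 18, 259--269.

Imbs, J., H. Mumtaz, M. O. Ravn and H. Rey (2005). PPP strikes back: Aggregation and the real exchange rate. \emph{Quarterly Journal of Economics} 120, 1--43.

Jeulin, T. (1982). Sur la convergence absolue de certaines int\'egrales. \emph{S\'eminaire de Probabilit\'es} XVI, 248--256.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Mathematische Zeitschrift} 28, 161--170.

Kiefer, J. and J. Wolfowitz (1956). On the characteristics of the general queueing process, with applications to random walk. \emph{Annals of Mathematical Statistics} 27, 147--161.

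Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 315--324.

Krusell, P. and A. A. Smith (1998). Income and wealth heterogeneity in the macroeconomy. \emph{Journal of Political Economy} 106, 867--896.

Leipus, R., A. Philippe, D. Puplinskait\.e and D. Surgailis (2013). Aggregation and long memory: Recent developments. arXiv:1306.3301.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84, 905--918.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics} 74, 119--128.

Obstfeld, M. and A. M. Taylor (1997). Nonlinear aspects of goods-market arbitrage and adjustment: Heckscher's commodity points revisited. \emph{Journal of the Japanese and International Economies} 11, 441--479.

Pesaran, M. H. and A. Chudik (2014). Aggregation in large dynamic panels. \emph{Journal of Econometrics} 178, 273--285.

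Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scandinavian Journal of Statistics} 5, 163--168.

Sharan, V., S. Kakade, P. Liang and G. Valiant (2018). Prediction with a short memory. \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}.

van Garderen, K. J., K. Lee and M. H. Pesaran (2000). Cross-sectional aggregation of non-linear models. \emph{Journal of Econometrics} 95, 285--331.

Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120, 75--102.

Zaffaroni, P. (2007). Aggregation and memory of models of changing volatility. \emph{Journal of Econometrics} 136, 237--249.

\end{document}
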